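# Minimax estimation of functional additive components when two unimodal scores share a phase

Claude

*Autonomous unpublished manuscript*

**Summary.** Functional additive models are used to decide which principal component scores affect a response and to estimate their separate effects. Although scores are uncorrelated, phase variation can confine two of them to a closed curve, where the usual theory for individual components does not apply. We study two scores that are smooth functions of a circular phase, each with exactly two critical points, both nondegenerate. The phase and any remaining scores have a joint density bounded above and below, the components lie in a second order Sobolev ball, and the errors are Gaussian. We show that the minimax squared empirical error of the components is governed by a circle diffeomorphism, and we find its exponent whenever the rotation number is not a Liouville number. The rate is $n^{-3/4}$ for hyperbolic periodic dynamics and for badly approximable rotation numbers. Degenerate periodic orbits and other Diophantine rotation numbers give further explicit exponents. None reaches the classical value $4/5$. A single estimator, computed from estimated scores without tuning or knowledge of the phase, attains all the upper bounds.

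*Keywords:* Additive models; Component selection; Concurvity; Functional data analysis; Principal components; Rotation number.

## 1. Introduction

A functional predictor $X$ is commonly summarized by its functional principal component (FPC) scores. The functional additive model of Müller and Yao (2008) lets each score act on a scalar response through its own smooth function. Zhu, Yao and Zhang (2014) set out to recover the structure of this model: which scores matter, and what their effects are. After mapping the scores monotonically to variables $\zeta_k\in[0,1]$, they considered

$$y_i=b_0+\sum_{k=1}^s f_{0k}(\zeta_{ik})+\epsilon_i,\qquad i=1,\dots,n, \tag{1}$$

and fitted it with the COSSO penalty of Lin and Zhang (2006). Their theorem gives squared error $O_p(n^{-4/5})$ for the sum in (1), without restricting the dependence among the scores. It leaves open how well the individual terms can be recovered.

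That question is well understood when the covariates have a joint density bounded above and below. Each component can then be estimated at the univariate rate (Stone, 1985). Estimated covariates are treated by Han et al. (2018) and Jeon and Van Bever (2022), and unknown dependent designs by Ferrere et al. (2026).

FPC scores, however, need only be uncorrelated. Curves that differ in timing often lie on a low-dimensional manifold (Chen and Müller, 2012). Even for a sinusoid with random phase, the two scores lie on an ellipse. Dependence that obstructs the separation of additive terms is called concurvity (Buja et al., 1989; Donnell et al., 1994; Zhang et al., 2025). We are not aware of published minimax rates for additive components on a closed curve.

We obtain these rates when each of the two scores rises once and falls once around the curve. Start at a point of the curve, move to the other point with the same first score, and then to the other point with the same second score. This defines a circle map $T$, whose dynamics determine the rate. Under the conditions of Section 2, the exponent $\kappa$ of the minimax squared error $n^{-\kappa}$ is as follows. Here a fold is a critical point of either score. When there are several periodic orbits, the smallest exponent applies.

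| Dynamics of $T$ | Exponent $\kappa$ |
|---|---|
| Periodic orbit of multiplicity $m$ that avoids the folds | $3/(2m+2)$ |
| Periodic orbit of multiplicity $m$ through a fold | $\min\{7/(2m+5),\,10/13\}$ |
| Irrational rotation number with irrationality exponent $\mu<\infty$ | $3/(\mu+2)$ |

Thus two unknown functions can be recovered at a polynomial rate from one degree of freedom. The rate is slower than the univariate one and can depend on the arithmetic of the design. In the periodic and badly approximable cases we also find the signal strength needed for component selection. In the same cases, the COSSO with its prediction-optimal order of tuning achieves only four fifths of the best exponent on large Sobolev balls.

The map $T$ is classical. John (1941) used it to study uniqueness and solvability of the Dirichlet problem for the string equation, whose solutions are additive functions. Arnold (1961) connected that problem with small denominators, and Dyatlov et al. (2025) analysed the hyperbolic case for internal waves. We take the map and its difference equation from this literature.

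The closest statistical work is that of Johnstone and Raimondo (2004), where Diophantine approximation governs boxcar deconvolution. A diagonal calculation of their kind gives only $n^{-2/3}$ here for badly approximable rotation numbers. Reaching $n^{-3/4}$ requires the extra regularity that a Sobolev component has at a fold. The periodic cases need a different, multiscale construction.

Section 2 gives the estimator and the results. Section 3 contains examples, and Section 4 discusses the scope of the theory. Proofs are in the appendices.

## 2. Structure estimation under phase variation

We consider i.i.d. observations from (1), with $s\ge2$ fixed. The errors are $N(0,\sigma^2)$ with $\sigma>0$. They are independent of the predictor curves, their measurements and their phases. Each component belongs to

$$\bar H=\Big\{h\in H^2[0,1]:\int_0^1h=0\Big\},\qquad \|h\|^2=\Big(\int_0^1h'\Big)^2+\int_0^1(h'')^2 .$$

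For $f=b+\sum_kf_k$, put $J(f)=\sum_k\|f_k\|$, and let $\mathcal F^s(M)=\{f:J(f)\le M\}$ for a fixed $M>0$.

Write $f(\boldsymbol\zeta)$ and $f_k(\boldsymbol\zeta_k)$ for the vectors of values at the $n$ subjects. Let $\|a\|_n^2=n^{-1}\sum_ia_i^2$, with inner product $(\cdot,\cdot)_n$, and let $\Pi$ be the centring matrix. Since constants can be moved between components, we assess estimates $\widehat{\boldsymbol f}_k\in\mathbb R^n$ by

$$L_n=\sum_{k=1}^s\big\|\widehat{\boldsymbol f}_k-\Pi f_{0k}(\boldsymbol\zeta_k)\big\|_n^2 .$$

### 2.1. Proposed methodology

We choose a separate linear smoother for each component by balancing variance against worst-case bias on the observed design. This is the linear minimax principle of Pinsker (1980). See Pathak et al. (2024) for a general treatment of random designs.

**Algorithm:**

*Step 1.* Compute the estimated transformed FPC scores $\widehat\zeta_{ik}$.

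*Step 2.* For each $k$, let $\widehat A_k$ minimize

$$C_k(A)=\frac1n\operatorname{tr}(AA^\top)+\sup_{\sum_j\|f_j\|^2\le1}\big\|Af(\widehat{\boldsymbol\zeta})-\Pi f_k(\widehat{\boldsymbol\zeta}_k)\big\|_n^2 \tag{2}$$

over $n\times n$ matrices with $A\mathbf 1=0$. Set $\widehat{\boldsymbol f}_k=\widehat A_k\boldsymbol y$.

Step 2 is a finite-dimensional convex problem (Appendix A). It requires neither $\sigma$ nor $M$, and it does not need to know which scores share a phase.

### 2.2. Theoretical properties

Let $\mathbb T=\mathbb R/\mathbb Z$. The labels 1 and 2 below need not refer to the leading scores.

(a.1) There is a random phase $\theta\in\mathbb T$ such that $\zeta_k=x_k(\theta)$ for $k=1,2$. Each $x_k$ is $C^\infty$ and has exactly two critical points, both nondegenerate. We call these points *folds*.

(a.2) The vector $(\theta,\zeta_3,\dots,\zeta_s)$ has a density bounded away from zero and infinity on $\mathbb T\times[0,1]^{s-2}$.

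(a.3) The estimated scores are computed from the predictor data, and $n^{-1}\sum_{i,k}(\widehat\zeta_{ik}-\zeta_{ik})^2=O_p(n^{-1})$.

Condition (a.3) is the conclusion of Lemma 2 of Zhu et al. (2014) for densely observed curves with distinct leading eigenvalues.

For $k=1,2$, let $\gamma_k(\theta)$ be the other point at which $x_k$ takes the value $x_k(\theta)$, with $\gamma_k(\theta)=\theta$ at a fold of $x_k$. By the Morse lemma, $\gamma_k$ is a smooth orientation-reversing involution. Define

$$T=\gamma_2\circ\gamma_1 .$$

Monotone transformations of the scores do not change $T$. Put $u=f_1\circ x_1$, $v=f_2\circ x_2$ and $g=b+u+v$. The data reveal $g$. Since $u\circ\gamma_1=u$ and $v\circ\gamma_2=v$,

$$u\circ T-u=g\circ T-g\circ\gamma_1 . \tag{3}$$

Recovering the components therefore means solving (3) with a noisy right-hand side.

Let $\rho$ be the rotation number of $T$, that is, its long-run average displacement modulo 1. If $\rho$ is rational with reduced denominator $q$, then $T$ has periodic points, all of period $q$. The *multiplicity* $m$ of such a point $p$ is the order of the zero of $T^q(\theta)-\theta$ at $p$. The point is *hyperbolic* if $m=1$. We call $p$ *folded* if its $T$-orbit contains a fold, and *regular* otherwise. Set

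$$\kappa(p)=\begin{cases}\dfrac{3}{2m+2},&p\text{ regular},\\[2mm] \min\Big\{\dfrac7{2m+5},\dfrac{10}{13}\Big\},&p\text{ folded}.\end{cases}$$

An estimator *attains* $r_n$ if $L_n=O_p(r_n)$ uniformly over $\mathcal F^s(M)$. We call $r_n$ a *lower bound* if, for some $c>0$ and all large $n$,

$$\inf_{\text{estimators}}\ \sup_{f_0\in\mathcal F^s(M)}P(L_n\ge cr_n)\ge1/3 .$$

The infimum includes estimators that know the phases, the true scores and their law. A lower bound that is attained is the *minimax rate*.

**Theorem 1.** *Assume (a.1)–(a.3), and let $\rho$ be rational with reduced denominator $q$.*

*(i) If every periodic point has finite multiplicity, the minimax rate is $n^{-\kappa}$ with $\kappa=\min_p\kappa(p)$. The Algorithm attains it.*

*(ii) If some periodic point has infinite multiplicity, $n^{-\kappa}$ is a lower bound for every $\kappa>0$. If $T^q$ is the identity on an arc, the components are not identifiable.*

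For analytic $x_1$ and $x_2$, either (i) applies or $T^q$ is the identity. For the next result, let $\langle a\rangle$ be the distance from $a$ to the nearest integer.

**Theorem 2.** *Assume (a.1)–(a.3), and suppose that $\langle j\rho\rangle\ge c_0j^{-\nu}$ for some $c_0>0$, some $\nu\ge1$ and all $j\ge1$.*

*(i) The Algorithm attains $n^{-3/(\nu+3)}$.*

*(ii) The sequence $n^{-3/4}$ is a lower bound. If $\nu'>0$ and $\liminf_jj^{\nu'}\langle j\rho\rangle<\infty$, then $n^{-3/(\nu'+3)}$ is a lower bound along a subsequence of sample sizes.*

The irrationality exponent $\mu$ of $\rho$ is the infimum of $1+\nu$ over the admissible $\nu$. Hence the supremum of the attainable exponents is $3/(\mu+2)$. This equals $3/4$ for Lebesgue-almost every $\rho$. If $\rho$ is badly approximable, meaning that $\nu=1$ is admissible, the minimax rate is exactly $n^{-3/4}$.

In the remaining two results, assume either the conditions of Theorem 1(i), or those of Theorem 2 with $\nu=1$ and $\kappa=3/4$. Let $\mathcal I=\{k:\operatorname{var}f_{0k}(\zeta_k)>0\}$.

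**Corollary 1.** *Consider the $f_0\in\mathcal F^s(M)$ with $\operatorname{var}f_{0k}(\zeta_k)\ge a_n$ for all $k\in\mathcal I$. If $n^\kappa a_n\to\infty$, the set $\{k:\|\widehat{\boldsymbol f}_k\|_n^2>(a_nn^{-\kappa})^{1/2}\}$ equals $\mathcal I$ with probability tending to one, uniformly over this class. If $a_n=cn^{-\kappa}$ with $c>0$ small enough, no selection rule has this property.*

**Proposition 1.** *Let $\widehat f$ be the estimator of Zhu et al. (2014), which minimizes $\|\boldsymbol y-f(\widehat{\boldsymbol\zeta})\|_n^2+\tau_n^2J(f)$. Take $\tau_n^2=c_1n^{-4/5}$ with $c_1>0$ fixed. Its centred components attain $n^{-4\kappa/5}$. If $M$ is large enough, then*

$$\liminf_n\sup_{f_0\in\mathcal F^s(M)}P(L_n\ge n^{-4\kappa/5})\ge1/2 .$$

In the hyperbolic case this estimator has component error $n^{-3/5}$, against the optimal $n^{-3/4}$.

## 3. Examples

### 3.1. A sinusoid with random phase

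Let $X(t)=\cos(t-2\pi\theta)$ be observed on an interval, where $\theta$ has a smooth positive density. Each of the two scores is an affine function of $\cos2\pi(\theta-\alpha_k)$ for some $\alpha_k$. Hence $\gamma_k(\theta)=2\alpha_k-\theta$, and $T$ is rotation by $\rho=2(\alpha_2-\alpha_1)$.

The angles are determined by two matrices: the Gram matrix of $(\cos t,\sin t)$ on the interval, and the covariance matrix of $(\cos2\pi\theta,\sin2\pi\theta)$. Up to scale, each can be any positive definite matrix. Consequently every $\rho\in(0,1)$ occurs. In this family, rational values give non-identifiability, almost all values give exponent $3/4$, and every exponent in $(0,3/4)$ also occurs.

### 3.2. Periodic orbits

Let $V$ be a smooth even function of period $1/2$. Let $T$ be the time-one map of $\dot\theta=V(\theta)$, followed by rotation by $1/2$. With $\gamma_1(\theta)=-\theta$, the map $\gamma_2=T\circ\gamma_1$ is also an orientation-reversing involution. Each $\gamma_k$ is smoothly conjugate to a reflection, so it arises from a function $x_k$ as in (a.1).

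The choice $V=\cos^m(4\pi\theta)$ gives regular orbits of multiplicity $m$. The choice $V=\sin^m(2\pi\theta)$, with $m$ even, gives a folded orbit of multiplicity $m$. In both cases the folds of $x_1$ and $x_2$ differ, so $x_1'x_2'$ takes both signs. Some positive density for $\theta$ therefore makes $x_1(\theta)$ and $x_2(\theta)$ uncorrelated. Up to affine maps, they are then the FPC scores of $x_1(\theta)\phi_1+cx_2(\theta)\phi_2$, for orthonormal $\phi_1,\phi_2$ and small $c>0$.

## 4. Discussion

The loss of accuracy does not require an exactly singular design. Suppose that $T$ has a regular hyperbolic point, and that the scores satisfy only $|\zeta_k-x_k(\theta)|\le\eta$ for $k=1,2$, with $\eta$ small. Use the smoothed step in Lemma 5 with width $h=\max(n^{-1/4},\eta)$. Its regression function is still bounded and vanishes outside an event of probability $O(h)$. The same two-point argument gives the lower bound $\min\{n^{-3/4},(n\eta)^{-1}\}$. The classical rate therefore needs a band of width at least of order $n^{-1/5}$.

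There is a reason for allowing only two scores to be determined by the phase. Under the conditions of Theorem 2, Fourier inversion of (3) writes every smooth function of $\theta$ as an additive function of $\zeta_1$ and $\zeta_2$. A third score depending smoothly on $\theta$ alone would then have no identifiable effect.

The results do not cover Liouville rotation numbers, for which $T$ need not be smoothly conjugate to a rotation. Nor do they cover scores with more than two folds, for which a single map no longer describes the design.

## Appendix A: The estimation procedure

Throughout the appendices, constants in $\lesssim$ and $\asymp$ may depend on the design, $s$, $\sigma$ and $M$. The norm $\|\cdot\|_{L^2}$ refers to Lebesgue measure in $(\theta,\zeta_3,\dots,\zeta_s)$.

Let $\mathbf R_j$ be the Gram matrix of the reproducing kernel of $\bar H$ at the $j$th estimated score. The supremum in (2) is $n^{-1}$ times the largest eigenvalue of

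$$\sum_j(A-\delta_{jk}\Pi)\mathbf R_j(A-\delta_{jk}\Pi)^\top .$$

Thus $C_k$ is strictly convex and coercive, and $\widehat A_k$ is well defined.

Let $\mathcal V_n$ be the space of additive continuous linear splines in $(\theta,\zeta_3,\dots,\zeta_s)$, with $\lceil n^{1/3}\rceil$ equal cells in each variable.

**Lemma 1.** *Assume (a.1) and (a.2). With probability tending to one, $\|h\|_n\asymp\|h\|_{L^2}$ for all $h\in\mathcal V_n$. On this event, for every additive $f$, each of $\|f(\boldsymbol\zeta)\|_n$ and $\|f\|_{L^2}$ is at most a constant times the other plus $O\{n^{-1/2}J(f)\}$.*

*Proof.* The space has dimension $O(n^{1/3})$, and its members satisfy $\|h\|_\infty^2\lesssim n^{1/3}\|h\|_{L^2}^2$. Take a basis that is orthonormal for the design law. The expected squared Frobenius distance of its empirical Gram matrix from the identity is $O(n^{-1/3})$. With (a.2), this proves the first claim.

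Since $u''=f_1''(x_1)x_1'^2+f_1'(x_1)x_1''$, a change of variables gives $\|u''\|_{L^2}\lesssim\|f_1\|$, and likewise for $v$. Interpolation in $\mathcal V_n$ therefore approximates $f$ uniformly to within $O\{n^{-1/2}J(f)\}$. This gives the second claim. □

Consider now the auxiliary observation

$$g+n^{-1/2}\dot W, \tag{4}$$

where $\dot W$ is white noise on $\mathbb T$. Define the *risk* of an estimator $\widehat u$ on an arc $I$ by

$$\sup_{J(f)\le1}E\inf_c\int_I(\widehat u-u-c)^2 .$$

Unless another arc is specified, $I=\mathbb T$. A linear estimator is then given by a Hilbert–Schmidt operator $B$ into $L^2$ modulo constants. Its risk is $\sup\|Bg-u\|_{L^2}^2+n^{-1}\|B\|_{\rm HS}^2$. Finite risk forces $B1=0$, because the intercept is unrestricted.

**Lemma 2.** *Assume (a.1)–(a.3), and let $r_n\ge n^{-4/5}$. If $u$ and $v$ have linear estimators with risk $O(r_n)$ in (4), then the Algorithm attains $r_n$.*

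*Proof.* Let $C_k^\circ$ be (2) with the true scores. We first find a matrix $A$ with $A\mathbf 1=0$ and $C_k^\circ(A)\lesssim r_n$ on the event of Lemma 1. This matrix is used only for comparison, so it may depend on the unobserved phases.

Fit $\boldsymbol y$ by least squares in $\mathcal V_n$. For bounded $J(f)$, the fit has bias $O(n^{-1/2})$ in $L^2$, and its covariance operator has norm $O(n^{-1})$. Integrating out $\zeta_3,\dots,\zeta_s$ gives an estimate of $g$ with the same properties. Apply $B$, project onto the splines in $\theta$, evaluate at the $\theta_i$ and centre. By Lemma 1, the resulting smoother has squared bias and variance $O(r_n)$ in $\|\cdot\|_n$. This handles $k=1,2$.

For $k\ge3$, project the $k$th part of the least squares fit onto linear splines with about $n^{1/5}$ cells, and then proceed in the same way. The squared bias and variance are $O(n^{-4/5})$.

Put $\delta^2=\sum_{i,k}(\widehat\zeta_{ik}-\zeta_{ik})^2=O_p(1)$. Since $\|f_j'\|_\infty\lesssim\|f_j\|$, changing the scores moves $f(\boldsymbol\zeta)$ and $f_k(\boldsymbol\zeta_k)$ by $O(\delta)$ in Euclidean norm. Also $\|A\|_{\rm op}^2\le\operatorname{tr}(AA^\top)$. Hence, for every $A$, each of $C_k(A)+n^{-1}$ and $C_k^\circ(A)+n^{-1}$ is at most $O(1+\delta^2)$ times the other. It follows that $C_k^\circ(\widehat A_k)=O_p(r_n)$.

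Given the predictors, the expectation of $L_n$ is at most $(\sigma^2+M^2)\sum_kC_k^\circ(\widehat A_k)$. Markov's inequality completes the proof. □

Exchanging the two scores replaces $T$ by $T^{-1}$ and preserves all our conditions and exponents. It therefore suffices to estimate $u$ in (4).

## Appendix B: Technical results and proofs

We use two classical theorems.

(b.1) An orientation-preserving $C^\infty$ circle diffeomorphism whose rotation number satisfies the condition of Theorem 2 is $C^\infty$ conjugate to a rotation (Herman, 1979; Yoccoz, 1984).

(b.2) Near a fixed point of finite multiplicity $m$, an increasing $C^\infty$ local diffeomorphism of the line is the time-one map of a $C^\infty$ vector field with a zero of order $m$ (Sternberg, 1957; Takens, 1973).

Smooth changes of the phase coordinate alter norms and variance bounds only by constants. Under the conditions of Theorem 2, we may therefore take $T(\theta)=\theta+\rho$. The identity $\gamma_1T\gamma_1=T^{-1}$ shows that $\gamma_1(\theta)+\theta$ is $T$-invariant, and hence constant. After a translation,

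$$\gamma_1(\theta)=-\theta,\qquad\gamma_2(\theta)=\rho-\theta. \tag{5}$$

**Lemma 3.** *Under the conditions of Theorem 2, $u$ has a linear estimator in (4) with risk $O(n^{-3/(\nu+3)})$.*

*Proof.* Let $a_j=a_{-j}$ be the Fourier coefficients of $u$. Dividing the coefficients in (3) by $e^{2\pi\mathrm ij\rho}-1$ gives unbiased estimates $\widetilde a_j$ with

$$\operatorname{var}\Big(\sum_jc_j\widetilde a_j\Big)\lesssim n^{-1}\sum_j|c_j|^2\langle j\rho\rangle^{-2}. \tag{6}$$

For $D\ge1$, call $j$ *resonant* if $\langle j\rho\rangle<c_0D^{-\nu}/2$. If $0<|j-j'|\le D$, the points $j\rho$ and $j'\rho$ are at least $c_0D^{-\nu}$ apart on $\mathbb T$. It follows that resonant indices are more than $D$ apart. It also follows that, in any interval of length $D$, the sum of $\langle j\rho\rangle^{-2}$ over nonresonant indices is $O(D^{2\nu})$.

*Estimation in one block.* Consider $K<j\le2K$, where $1\le D\le K/2$. For nonresonant $j$, use $\widetilde a_j$. We recover resonant coefficients from their neighbours, an idea also used in deconvolution (Meister, 2008). Fix a smooth $\psi$ supported in $[-1,1]$ with $\psi(0)=1$, and set

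$$\widehat a_j=-j^{-2}\sum_{0<|l|\le D}\psi(l/D)(j+l)^2\,\widetilde a_{j+l}.$$

All indices $j+l$ here are nonresonant. By (6), the total variance in the block is $O(KD^{2\nu-1}/n)$.

The bias of $\widehat a_j$ is

$$\frac1{4\pi^2j^2}\int_{-1/2}^{1/2}u''(\theta)\Phi(\theta)e^{-2\pi\mathrm ij\theta}d\theta,\qquad\Phi(\theta)=\sum_l\psi(l/D)e^{-2\pi\mathrm il\theta}. \tag{7}$$

Poisson summation gives $|\Phi(\theta)|\lesssim D(1+D|\theta|)^{-3}$.

Subtract from $f_1$ its tangent line at the fold value $x_1(0)$. Call the remainder $f_*$, and put $u_*=f_*\circ x_1$. The tangent line contributes $O(K^{-N})$ to (7) for every $N$, since $x_1$ is smooth. The remainder satisfies

$$\int_{-1/2}^{1/2}|u_*''|^2|\theta|^{-3}d\theta\lesssim1. \tag{8}$$

Indeed, $u_*''=f_*''(x_1)x_1'^2+f_*'(x_1)x_1''$. For the first term, use $x_1'^4|\theta|^{-3}\lesssim|x_1'|$ and change variables. The second term is bounded. Near zero, its contribution is at most a constant times $\int f_*'(x)^2\{x-x_1(0)\}^{-2}dx$, which is $O(1)$ by Hardy's inequality.

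Let $G$ be the Fourier transform on $\mathbb R$ of $u_*''\Phi1_{[-1/2,1/2]}$. The Sobolev inequality on an interval gives

$$|G(j)|^2\lesssim D^{-1}\int_{j-D/2}^{j+D/2}\big(|G|^2+D^2|G'|^2\big).$$

These intervals are disjoint for resonant $j$. Plancherel's identity and (8) yield

$$\sum_{j\text{ resonant}}|G(j)|^2\lesssim D^{-1}\int|u_*''|^2|\Phi|^2(1+D^2\theta^2)\,d\theta\lesssim D^{-2}.$$

The risk in the block is therefore

$$O\big(KD^{2\nu-1}/n+K^{-4}D^{-2}\big). \tag{9}$$

*Summing the blocks.* Put $Q=n^{1/(2\nu+6)}$, so that $Q^{2\nu}/n=Q^{-6}=n^{-3/(\nu+3)}$. For $1\le j\le2Q$, use $\widetilde a_j$. These indices are nonresonant for $D=2Q$, so their total variance is $O(Q^{-6})$.

For $K=2Q,4Q,\dots$ with $K\le Q^{5/3}$, take $D=Q(Q/K)^{3/2}$. Since $\nu\ge1$, (9) is $O\{Q^{-6}(Q/K)^{1/2}\}$, and these bounds sum to $O(Q^{-6})$. Estimate the remaining coefficients by zero. Because $\|u''\|_{L^2}\lesssim1$, this costs $O(Q^{-20/3})$. □

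For rational $\rho$, write $S=T^q$. If a periodic point is a fold of $x_k$, then $\gamma_k$ fixes it and conjugates $S$ to $S^{-1}$. Comparing leading Taylor terms shows that its multiplicity, if finite, is even.

**Lemma 4.** *Let $p$ be a periodic point of finite multiplicity $m$, and let $I$ be a sufficiently short arc with endpoint $p$. In (4), the following hold.*

*(i) If $x_1'(p)\ne0$, then $u-u(p)$ has a linear estimator with mean integrated squared error $O(n^{-3/(2m+2)})$ on $I$, uniformly over $J(f)\le1$.*

*(ii) If $p$ is a fold of $x_1$, then $u$ has a linear estimator with risk $O(n^{-\kappa(p)})$ on $I$.*

*Proof.* Put $e=1$ in case (i) and $e=2$ in case (ii). Define

$$\alpha=4m-4+3e,\qquad h_0=n^{-1/(2m-1+3e)}.$$

*Step 1: a time coordinate.* Let $z$ be the distance from $p$ on the side of $I$. Replacing $S$ by $S^{-1}$ if necessary, assume that $S$ moves these points towards $p$. By (b.2), $S$ is the time-one map of $\dot z=-V(z)$, where $V\asymp z^m$ and $|V'|\lesssim z^{m-1}$.

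Fix a trajectory $z(t)$, $t\ge-1$, such that $t\ge0$ parametrizes $I$. Regard all functions as functions of $t$. By (3), the increment $w(t)=u(t+1)-u(t)$ is the image of $g$ under a bounded operator on $L^2$. Hence $\int\phi w\,dt$ has an unbiased linear estimate with variance

$$O\Big(n^{-1}\int\phi^2V^{-1}dt\Big). \tag{10}$$

Let $t_h$ be the time at which $z=h$, and put $D_h=\lceil h^{1-m}\rceil$. Both $z$ and $V$ change by bounded factors over unit time, and $z\asymp h$ on $[t_h,t_h+D_h+1]$. Therefore

$$\int_{-1}^{t_h+D_h+1}V^{-1}dt\lesssim h^{1-2m}. \tag{11}$$

Put $\chi=x_1-x_1(p)$, so that $|\chi|\asymp z^e$. Write $u=u(p)+\beta\chi+\varphi$, where $\beta=f_1'\{x_1(p)\}$. Since $|f_1'(x_1)-\beta|\lesssim|\chi|^{1/2}$, the chain rule gives

$$|\varphi|\lesssim z^{3e/2},\qquad|\ddot\varphi|\lesssim z^{2m-2}\big\{z^{2e}|f_1''(x_1)|+z^{3e/2}\big\}.$$

Using $|dx_1/dz|\asymp z^{e-1}$, we obtain

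$$|\varphi|\lesssim\max(z,h_0)^{3e/2},\qquad\int_{z\le h}\ddot\varphi^2\,dz\lesssim h^{\alpha+1}\quad(h\ge h_0). \tag{12}$$

The function $h_0^{e/2}\chi$ also satisfies (12). In Steps 2 and 3 we construct a linear estimator of any function $\varphi$ satisfying (12) from its noisy increments. Step 4 removes the slope $\beta$.

*Step 2: oscillations.* Let $\mathsf M_l$ denote averaging over a centred time interval of length $2^{-l}$. For $l\ge1$, put $\varphi_l=(\mathsf M_l-\mathsf M_{l-1})\varphi$. Centred averages reproduce linear functions, so Taylor's formula and (12) give

$$\int_{z\le h}\varphi_l^2\,dz\lesssim2^{-4l}h^{\alpha+1}\qquad(h_0\le h\le z(0)). \tag{13}$$

Fix such an $h$. For $0\le t\le t_h$, sum over the $D_h$ integers $j$ with $t+j\in[t_h,t_h+D_h)$ to get

$$\varphi_l(t)=\frac1{D_h}\sum_j\varphi_l(t+j)-\frac1{D_h}\sum_j\sum_{i=0}^{j-1}\{\varphi_l(t+i+1)-\varphi_l(t+i)\}.$$

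The second term is a linear functional of the increments of $\varphi$. Estimate it without bias and discard the first term. For $t>t_h$, estimate $\varphi_l$ by zero.

The weight function in this estimate has height $O(2^l)$ on intervals of length $2^{1-l}$ spaced one unit apart. By (10) and (11), the variance at each $t$ is $O(2^lh^{1-2m}/n)$.

For the bias, note that $\sum_{0\le j\le t}V\{z(t-j)\}\lesssim1$ for every $t$. By Jensen's inequality and (13), the integrated squared bias over $z\ge h$ is at most a constant times

$$D_h^{-1}\int_{t_h}^{t_h+D_h}\varphi_l^2\,dt\lesssim D_h^{-1}h^{-m}2^{-4l}h^{\alpha+1}\lesssim2^{-4l}h^\alpha .$$

The same bound holds over $z<h$ by (13).

At level $l$, take $h=h_l=(2^{5l}/n)^{1/(\alpha+2m-1)}$. This is at least $h_0$, because $\alpha\ge3e$. The mean integrated squared error at that level is

$$O\big(n^{-\omega}2^{-(4-5\omega)l}\big),\qquad\omega=\frac{\alpha}{\alpha+2m-1}.$$

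We have $3e<4m$ in both cases, so $\omega<4/5$ and the root mean squared errors sum geometrically. Stop at the last level $L$ with $h_L\le z(0)$. Then $2^L\asymp n^{1/5}$, and $\varphi-\mathsf M_L\varphi$ has squared norm $O(n^{-4/5})$. Thus $\varphi-\mathsf M_0\varphi$ is estimated with mean integrated squared error $O(n^{-\omega})$.

*Step 3: the local mean.* The derivative of $\mathsf M_0\varphi$ at $t$ is the increment $\varphi(t+1/2)-\varphi(t-1/2)$. For $t\le t_{h_0}$, estimate $\mathsf M_0\varphi(t)$ by the unbiased estimate of $\mathsf M_0\varphi(t)-\mathsf M_0\varphi(t_{h_0})$. For later $t$, use zero. By (10)–(12), the mean squared error at each point is

$$O(h_0^{3e}+h_0^{1-2m}/n)=O(h_0^{3e}).$$

For $e=1$, this is $O(n^{-3/(2m+2)})$.

For $e=2$, the risk ignores constants, so we may subtract the error at $t=0$. What remains has mean square $O(z^{1-2m}/n)$ for $z\ge h_0$, and $O(h_0^6)$ for $z<h_0$. Since $m\ge2$, its integral is

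$$O(h_0^{2-2m}/n+h_0^7)=O(n^{-7/(2m+5)}).$$

*Step 4: the slope.* For a small fixed $c>0$, the change in $\mathsf M_0\chi$ between times $t_{h_0}$ and $t_{ch_0}$ has magnitude of order $h_0^e$. Divide the unbiased estimate of the corresponding change in $\mathsf M_0u$ by this quantity. The result $\widehat\beta$ satisfies

$$E(\widehat\beta-\beta)^2\lesssim(h_0^{3e}+h_0^{1-2m}/n)h_0^{-2e}\lesssim h_0^e .$$

Subtract the increments of $\widehat\beta\chi$ from the data, apply Steps 2 and 3, and add back $\widehat\beta\chi$. This estimator is linear. Its error is the error for $\varphi$, plus $(\beta-\widehat\beta)h_0^{-e/2}$ times the deterministic bias for $h_0^{e/2}\chi$. Both terms obey the bounds above.

Finally, we compare exponents. For $e=1$, we have $\omega=(4m-1)/(6m-2)\ge3/(2m+2)$. For $e=2$, the value $\omega=(4m+2)/(6m+1)$ equals $10/13$ when $m=2$, and exceeds $7/(2m+5)$ when $m\ge4$. □

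**Lemma 5.** *Let $r_n$ be any lower bound asserted in Theorems 1 and 2. For all large $n$, or along the asserted subsequence, there is an $f=b+f_1+f_2$ with*

$$J(f)\le1,\qquad\|f\|_{L^2}\le n^{-1/2},\qquad\operatorname{var}f_k(\zeta_k)\gtrsim r_n\quad(k=1,2).$$

*Proof.* Suppose that $u$ is smooth, $\gamma_1$-invariant and constant near each fold of $x_1$. Then $u=f_1\circ x_1$ up to an additive constant, with $f_1$ extended by constants outside the range of $x_1$. Let $d(\theta)$ be the distance to those folds. Since $|x_1'|\asymp d$, the chain rule gives

$$\|f_1\|^2\lesssim\|u\|_\infty^2+\int\big(u''^2d^{-3}+u'^2d^{-5}\big)\,d\theta. \tag{14}$$

The same holds for a $\gamma_2$-invariant $v$. We construct such pairs and take $f$ to represent $u-v$. After rescaling, it suffices to show that

$$\frac{\min(\operatorname{var}u,\operatorname{var}v)}{J(f)^2+n\|u-v\|_{L^2}^2}\gtrsim r_n. \tag{15}$$

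*Irrational rotation.* Use the coordinate in (5). Let $U$ be smooth, even, one-periodic and nonconstant, and constant near $0$ and near $1/2$. For $j\ge1$, let $l$ be the integer nearest to $j\rho$. Put

$$u(\theta)=U(j\theta),\qquad v(\theta)=U\{j\theta-(j\rho-l)/2\}.$$

These functions have the required invariances and are constant within distance $c/j$ of the relevant folds. Their variances are bounded below. Moreover $J(f)^2\lesssim j^6$ by (14), and $|u-v|\lesssim\langle j\rho\rangle$. The ratio in (15) is therefore at least a constant times

$$(j^6+n\langle j\rho\rangle^2)^{-1}.$$

Dirichlet's theorem provides $j\le n^{1/8}$ with $\langle j\rho\rangle\le n^{-1/8}$, which gives $n^{-3/4}$. If $\langle j\rho\rangle\lesssim j^{-\nu'}$ for infinitely many $j$, take $n=\lceil j^{6+2\nu'}\rceil$. This gives $n^{-3/(\nu'+3)}$.

*Rational rotation.* For a smooth $\psi\ge0$, define

$$\bar\psi=\sum_{i=0}^{q-1}\psi\circ T^i,\qquad u=\bar\psi+\bar\psi\circ\gamma_1,\qquad v=\tfrac12(u+u\circ\gamma_2).$$

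Then $u$ and $v$ have the required invariances, with $u\ge\psi$ and $v\ge\psi/2$. We have $\bar\psi\circ T-\bar\psi=\psi\circ S-\psi$ and $2(u-v)=(u-u\circ T)\circ\gamma_1$. Together with $\gamma_1T=T^{-1}\gamma_1$, these give

$$\|u-v\|_{L^2}\lesssim\|\psi\circ S-\psi\|_{L^2}. \tag{16}$$

We use three choices of $\psi$.

(A) *A step at a regular point.* Let $O_1$ be the $T$-orbit of a regular point $p$, and let $O_2=\gamma_1O_1$. Every map $T^i\gamma_1$ is conjugate to $\gamma_1$ or $\gamma_2$ by a power of $T$. None can fix $p$, so the two orbits are disjoint. Both involutions exchange them, and hence neither orbit contains a fold.

The orbits alternate around the circle, because $T$ permutes the arcs between points of $O_1$ transitively. Colour black the arcs running counterclockwise from a point of $O_1$ to the next point of $O_2$, and colour the others white. Both involutions preserve the colours.

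Let $\psi$ be the indicator of one black arc, smoothed over distance $h$ at its ends. Outside $O(h)$-neighbourhoods of the orbits, $u$ and $v$ are at least $1/2$ on that arc and vanish on the white arcs. Their variances are thus bounded below. Also $\psi\circ S-\psi$ is $O(h^{m-1})$ and is supported on a set of length $O(h)$. By (14) and (16),

$$J(f)^2\lesssim h^{-3},\qquad\|u-v\|_{L^2}^2\lesssim h^{2m-1}.$$

Taking $h=n^{-1/(2m+2)}$ gives (15) with $r_n=n^{-3/(2m+2)}$.

(B) *A bump at a folded point.* Let $\psi$ be a rescaled smooth bump of height one, supported at distances between $h$ and $2h$ from $p$. The variances are of order $h$, and

$$J(f)^2\lesssim h^{-6},\qquad\|u-v\|_{L^2}^2\lesssim h^{2m-1}.$$

Taking $h=n^{-1/(2m+5)}$ gives $r_n=n^{-7/(2m+5)}$.

If $p$ has infinite multiplicity, the bounds in (A) or (B) hold with arbitrarily large $m$. This covers the lower bounds in Theorem 1(ii).

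(C) *An oscillation between folded points.* The only remaining case is $\kappa=10/13$, in which every periodic point is folded and has $m=2$. Take a gap between consecutive periodic points. The orbits of the folds under $\gamma_1$ and $\gamma_2$ form finitely many $S$-orbits. We can therefore choose a short closed arc in the gap that avoids them.

Let $\phi\ge0$ be a smooth bump on that arc, and put $\phi_*=\sum_{i\in\mathbb Z}\phi\circ S^i$. Near either end of the gap, $\phi_*$ is a smooth one-periodic function of the time coordinate of Lemma 4. If $z$ is the distance to that end, then $|\phi_*'|\lesssim z^{-2}$ and $|\phi_*''|\lesssim z^{-4}$.

Obtain $\psi$ by multiplying $\phi_*$, at both ends, by a rescaled smooth cutoff that is zero for $z\le h$ and one for $z\ge2h$. Since $\phi_*$ is $S$-invariant, $\psi\circ S-\psi$ is $O(h)$ on a set of length $O(h)$ and zero elsewhere. Hence

$$J(f)^2\lesssim1+\int_h^1z^{-11}dz\lesssim h^{-10},\qquad\|u-v\|_{L^2}^2\lesssim h^3 .$$

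If the chosen arc is short enough, $u$ and $v$ vanish on a fixed interval of the gap, so their variances are bounded below. Taking $h=n^{-1/13}$ gives $r_n=n^{-10/13}$. □

**Proof of Theorems 1 and 2.** Theorem 2(i) follows from Lemmas 2 and 3.

For the upper bound in Theorem 1(i), note that there are finitely many periodic points. Call an open arc *good* if $u$ has a linear estimator with risk $O(n^{-\kappa})$ on it. Fourier truncation estimates $g$ with squared error $O(n^{-4/5})$, and $\kappa<4/5$. Thus we may replace $u$ by $v$ in this definition. By (3), the images of a good arc under $T$ and $T^{-1}$ are also good.

Every periodic point has a good neighbourhood:

- At a regular point, join the two one-sided estimates of $u-u(p)$ from Lemma 4(i).
- At a periodic fold of $x_1$, reflect the estimate from Lemma 4(ii) by $\gamma_1$. At a periodic fold of $x_2$, argue in the same way with $v$ and $\gamma_2$.
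- Every other folded point is the image of a fold under a power of $T$.

Each $S$-orbit converges to a periodic point, so good arcs cover $\mathbb T$. Choose a finite subcover. Join its estimates one at a time, adjusting constants so that their means agree on an overlap. This operation is linear and increases the risk by at most a constant factor. Lemma 2 now applies.

For the lower bounds, take $f$ from Lemma 5 and compare $f_0=0$ with $f_0=af$. For a small constant $0<a\le M$, the Kullback–Leibler divergence is at most $1/8$, even when all phases and scores are observed. The total variation distance is then at most $1/4$.

By Lemma 1, with probability tending to one, the two centred first components are at squared empirical distance at least a constant times $r_n$. On this event no estimate has $L_n<cr_n$ for both alternatives, if $c$ is small. The two probabilities of $\{L_n\ge cr_n\}$ therefore sum to at least $3/4-o(1)$, so one of them is eventually at least $1/3$.

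Finally, suppose that $S$ is the identity on an arc. In (16), take a bump $\psi$ inside this arc. Choose its support so that the finitely many images entering $u$ and $v$ avoid the folds and do not cover the circle. Then $u=v$ is nonconstant, so nonconstant components have zero sum. □

**Proof of Corollary 1.** Uniformly over the class, null components have $\|\widehat{\boldsymbol f}_k\|_n^2=O_p(n^{-\kappa})$. If $n^\kappa a_n\to\infty$, Lemma 1 and the upper bounds show that the other components have $\|\widehat{\boldsymbol f}_k\|_n^2\gtrsim a_n$ with probability tending to one. The threshold separates the two groups.

For the converse, both alternatives in the preceding proof belong to the class when $c$ is small. They have $\mathcal I=\emptyset$ and $\mathcal I=\{1,2\}$, and their total variation distance is at most $1/4$. □

**Proof of Proposition 1.** Let $B$ be the operator constructed above for noise level $N^{-1/2}$. Its bias is $O\{N^{-\kappa/2}J(f)\}$, and $\|B\|_{\rm op}\le\|B\|_{\rm HS}\lesssim N^{(1-\kappa)/2}$. Hence

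$$\{\operatorname{var}f_k(\zeta_k)\}^{1/2}\lesssim N^{-\kappa/2}\{J(f)+N^{1/2}\|f\|_{L^2}\}$$

for $k=1,2$. For $k\ge3$, this follows directly from (a.2). Taking $N\asymp n^{4/5}$ and using Lemma 1 and (a.3), we obtain, simultaneously for all $f$,

$$\|\Pi f_k(\widehat{\boldsymbol\zeta}_k)\|_n\le O_p(n^{-2\kappa/5})\{J(f)+n^{2/5}\|f(\widehat{\boldsymbol\zeta})\|_n\}. \tag{17}$$

We also use the standard entropy bound for Gaussian errors (van de Geer, 2000; Lin and Zhang, 2006). For any fixed design, simultaneously for all $f$,

$$|(\epsilon,f)_n|\le O_p(n^{-1/2})\{\|f\|_n^{3/4}J(f)^{1/4}+\|f\|_n\}.$$

Suppose that $\boldsymbol y=f^*(\widehat{\boldsymbol\zeta})+\Delta+\epsilon$, with $J(f^*)=O(1)$ and $\|\Delta\|_n=O_p(n^{-2/5})$. Comparing the criterion at $\widehat f$ and $f^*$ gives

$$\|\widehat f-f^*\|_n^2+\tau_n^2J(\widehat f)\le2(\epsilon+\Delta,\widehat f-f^*)_n+\tau_n^2J(f^*).$$

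The entropy bound and Young's inequality then yield

$$\|\widehat f-f^*\|_n=O_p(n^{-2/5}),\qquad J(\widehat f-f^*)=O_p(1). \tag{18}$$

With $f^*=f_0$, (17) and (18) prove the upper bound.

For the lower bound, take $f$ from Lemma 5 at sample size $\lceil M^2n^{4/5}\rceil$, and put $f_0=Mf$. Then $\|f_0\|_{L^2}\le n^{-2/5}$, so (18) holds with $f^*=0$ and with constants independent of $M$. By (17), the fitted centred components have norm $O_p(n^{-2\kappa/5})$, again independently of $M$.

By Lemmas 1 and 5, the true centred first component has empirical norm at least $cM^{1-\kappa}n^{-2\kappa/5}$ with probability tending to one, where $c$ does not depend on $M$. Since $\kappa<1$, taking $M$ large proves the claim. □
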